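# Optimal Finite Atlases of Cayley Parametrizations for Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kume and Yamada showed that a generalized left-localized Cayley transform parameterizes an open dense subset of the Stiefel manifold $\mathrm{St}(p,N)$, with a parameter that diverges near the omitted set. We study the smallest radius such that $m$ fixed transforms represent *every* point by a parameter of spectral norm at most that radius. For $p<m\le e^{Np}$, we prove that this radius has order
$$\sqrt{\frac{m}{m-p}}+\frac{N}{N-p+\sqrt{\log m}}$$
whenever $N\ge\max\{2p,p^{1+\epsilon}\}$ or $m\ge CpN^2/(N-p)^2$. The lower bound holds without either condition. When $p/N\to\alpha<1$, we find an explicit threshold radius: above it $O(p)$ transforms suffice, and below it $e^{\Omega(Np)}$ are necessary. These results give exact reformulations of optimization over the Stiefel manifold on finitely many balls of a vector space.

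## 1. Introduction

For $1\le p<N$, the Stiefel manifold is $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$. Our starting point is the following problem.

**Problem 1.1.** Given a continuous $f:\mathbb R^{N\times p}\to\mathbb R$, find a minimizer of $f$ over $\mathrm{St}(p,N)$.

The Cayley parametrization strategy of Kume and Yamada [1] moves Problem 1.1 to the vector space
$$Q_{N,p}:=\left\{\begin{bmatrix}A&-B^{\mathsf T}\\ B&0\end{bmatrix}\ \middle|\ A=-A^{\mathsf T}\in\mathbb R^{p\times p},\ B\in\mathbb R^{(N-p)\times p}\right\}.$$
Choose a center point $S=[S_{\rm le}\ S_{\rm ri}]\in\mathrm O(N)$, where $S_{\rm le}$ has $p$ columns, and put $K:=S_{\rm le}^{\mathsf T}U$. Their generalized left-localized Cayley transform (G-L²CT) $\Phi_S$ sends $U$ to the element of $Q_{N,p}$ with blocks
$$A=(I+K)^{-\mathsf T}(K^{\mathsf T}-K)(I+K)^{-1},\qquad B=-S_{\rm ri}^{\mathsf T}U(I+K)^{-1}.\tag{1}$$
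It is defined outside the singular-point set $E_{N,p}(S):=\{U\in\mathrm{St}(p,N)\mid\det(I+K)=0\}$.

**Fact 1.2** ([1, Proposition 2.2 and Theorem 2.3]). The set $\mathrm{St}(p,N)\setminus E_{N,p}(S)$ is open and dense. The transform $\Phi_S$ maps it diffeomorphically onto $Q_{N,p}$, with
$$\Phi_S^{-1}(V)=2S(I+V)^{-1}I_{N\times p}-S_{\rm le}.\tag{2}$$
Moreover, $\|\Phi_S(U)\|_2\to\infty$ exactly when $\det(I+K)\to0$.

Denseness allows a minimizer to be approximated, but it gives no bound on the parameters needed. Large parameters can slow down optimization [1, Section 3.3], and the methods in [2,3] change the center point when the parameter grows.

Several kinds of covering results are known. The family of center points in [1, Theorem 2.7], indexed by all of $\mathrm O(p)$, represents every point with $\|V\|_2\le1$. On $\mathrm{SO}(N)$, O'Dorney [4] showed that the $2^{N-1}$ diagonal center points suffice to put every entry of $V$ in $[-1,1]$, which gives $\|V\|_2\le N-1$. Biborski [5] recently gave an efficient choice of a diagonal center point with $\|V\|_2\le1+2^N$. For $N\ge2p$, covers by $p+1$ open sets that are contractible in the manifold are known [6,7], without bounds on a parameter.

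This leaves open how the number of center points trades against the size of the parameter.

**Problem 1.3.** Given $m$, find $S_1,\dots,S_m\in\mathrm O(N)$ and the smallest $s$ such that
$$\mathrm{St}(p,N)=\bigcup_{j=1}^m\Phi_{S_j}^{-1}\big(\{V\in Q_{N,p}\mid\|V\|_2\le s\}\big).$$

We solve Problem 1.3 up to constant factors in the ranges stated in the abstract (Theorem 2.2). When $p/N\to\alpha<1$, $m/p\to\infty$ and $\log m=o(Np)$, we determine the exact limit of the optimal radius (Theorem 2.3). In particular, for $N\ge2p$, a fixed list of $O(p)$ center points covers the whole manifold with a radius independent of the dimensions, whereas $p$ center points never cover it. On $\mathrm{SO}(N)$, the radius $O(N)$ is reached with $O(N^2\log N)$ center points in place of $2^{N-1}$ (Corollary 2.4).

**Notation.** Throughout, $d:=N-p\ge1$ and $\mathrm i:=\sqrt{-1}$. The matrix $I_{N\times p}$ consists of the first $p$ columns of the identity. We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\sigma_{\min}$ for the least singular value. The letters $c,C$ denote positive absolute constants that may change between occurrences. Dependence on a parameter is shown by a subscript. We set $1/0:=\infty$.

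## 2. Finite atlases of G-L²CT

### 2.1. Definition and size of the optimal radius

**Definition 2.1** (Radius). Put $\nu_S(U):=\|\Phi_S(U)\|_2$, with $\nu_S(U):=\infty$ on $E_{N,p}(S)$. The *radius* of $(S_1,\dots,S_m)$ is
$$\sup_{U\in\mathrm{St}(p,N)}\ \min_{1\le j\le m}\nu_{S_j}(U).$$
Its infimum over $\mathrm O(N)^m$ is the *optimal radius* $\rho_{N,p}(m)$, which is nonincreasing in $m$.

**Theorem 2.2** (Order of the optimal radius). Let $1\le p<N$.

(a) $\rho_{N,p}(m)=\infty$ for $m\le p$. Moreover, $\rho_{N,p}(p+1)<\infty$ if and only if $N\ge2p$.

(b) For $m>p$,
$$\rho_{N,p}(m)\ge\sqrt{\left\lfloor\frac{p-1}{m-p}\right\rfloor},\qquad\text{and}\qquad \rho_{N,p}(m)\le\frac{\sqrt m+\sqrt p}{\sqrt{m-p}}\quad\text{if }N\ge mp.$$

(c) Let $p<m\le e^{Np}$ and
$$\Lambda:=\sqrt{\frac m{m-p}}+\frac N{d+\sqrt{\log m}}.$$
Then $\rho_{N,p}(m)\ge c\Lambda$. Conversely, $\rho_{N,p}(m)\le C\Lambda$ if $m\ge Cp(N/d)^2$, and $\rho_{N,p}(m)\le C_\epsilon\Lambda$ if $N\ge\max\{2p,p^{1+\epsilon}\}$ with $\epsilon>0$.

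(d) $\rho_{N,p}(m)\le CN/d$ whenever $m\ge C(Np/d)\log(2N/d)$.

*Proof.* See Appendix D. ∎

**Theorem 2.3** (Threshold radius). Let $N\to\infty$ with $p/N\to\alpha\in[0,1)$, and define
$$\rho_*(\alpha):=\frac1{1-\alpha}\inf_{0<x<1}\left(\frac1x+\frac{2\alpha x}{1-x^2}\right).\tag{3}$$
For each fixed $s>0$, the following hold for all large $N$.

(a) If $s>\rho_*(\alpha)$, then $\rho_{N,p}(m)\le s$ for $m\ge C_{\alpha,s}\,p$.

(b) If $s<\rho_*(\alpha)$, then $\rho_{N,p}(m)\ge s$ for $m\le\exp(c_{\alpha,s}Np)$.

In particular, $\rho_{N,p}(m)\to\rho_*(\alpha)$ if $m/p\to\infty$ and $\log m=o(Np)$.

*Proof.* See Appendix E. ∎

For $\alpha>0$, the infimum in (3) is attained at $x^{-2}=1+\alpha+\sqrt{\alpha^2+4\alpha}$. For example, $\rho_*(0)=1$ and $\rho_*(1/2)=3\sqrt3$.

**Corollary 2.4** (Special orthogonal group). Consider the transforms $\varphi_S(Q):=(I-S^{\mathsf T}Q)(I+S^{\mathsf T}Q)^{-1}$ with $S,Q\in\mathrm{SO}(N)$. Some $O(N^2\log N)$ center points cover $\mathrm{SO}(N)$ with radius $O(N)$. For $CN^3\le m\le e^{N(N-1)}$, the optimal radius with $m$ center points is $\Theta(N/\sqrt{\log m})$.

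*Proof.* Take $p=N-1$. Then $Q_{N,p}$ is the space of all skew-symmetric matrices, and $Q\mapsto QI_{N\times p}$ identifies $\mathrm{SO}(N)$ with $\mathrm{St}(p,N)$. By (2), it identifies $\varphi_S$ with $\Phi_S$. Changing the sign of the last column of $S$ does not change $\nu_S$, so all center points can be taken in $\mathrm{SO}(N)$. Apply Theorem 2.2(c),(d). ∎

**Remark 2.5** (Relation to earlier work).

(a) (Number of charts.) Theorem 2.2(a) is close to known topology. Its necessity statements follow from the classical cup-length bound [10,11], and Nishimoto [6] proved that the Lusternik–Schnirelmann category is $p$ for $N\ge2p$. Macías-Virgós, Pereira-Sáez and Tanré [7] obtained a cover in the quaternionic case with a different Cayley map. Their center points are those of Proposition 2.7(b) below with $r=2$. Our contribution is the quantitative part, namely Theorem 2.2(b)–(d) and Theorem 2.3.

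(b) (Diagonal center points.) With as many center points as in [4,5], Corollary 2.4 gives the optimal radius $\Theta(\sqrt N)$. Our center points for $\mathrm{SO}(N)$ are obtained by random sampling, and we do not recover the entrywise bound of [4].

(c) (Methods.) Cayley parameters of random orthonormal frames were studied in [8]. The determinant-type laws in Appendix C belong to the family studied by Hua and by Neretin [9]. Random covering, tensor-power amplification, Gaussian estimation of a matrix norm, and integration by parts for Jacobi ensembles are standard techniques. Appendix E uses the approach to shifted $R$-diagonal operators developed in [19,20].

### 2.2. Norm of the Cayley parameter

The proofs use the following descriptions of $\nu_S$. The first is exact.

**Lemma 2.6** (Norm of G-L²CT). Let $K:=S_{\rm le}^{\mathsf T}U$ and $\nu:=\nu_S(U)$. Let $\sigma_1\le\sigma_2$ be the two smallest singular values of $U+S_{\rm le}$. If $p=1$, take $\sigma_2:=\infty$ and omit the term containing it in (c).

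(a) For $s>0$, we have $\nu<s$ if and only if $\sigma_{\min}(sI+(s+\mathrm i)K)>1$.

(b) If $\|K\|_F\le\kappa<1$, then $\nu^2\le(1+\kappa)/(1-\kappa)$.

(c) $1+\nu^2\ge4/\sigma_1^2$, and $\nu\le2/\sigma_1+2/(\sigma_1\sigma_2)$.

(d) $\nu\le4/\sigma_{\min}(I+K)$.

*Proof.* See Appendix B. ∎

### 2.3. Structured center points and their computational complexities

**Proposition 2.7** (Structured center points). Let $m>p$.

(a) Suppose $N\ge mp$. Let $S_j$ be a permutation matrix whose first $p$ columns are $e_{(j-1)p+1},\dots,e_{jp}$. Then $(S_1,\dots,S_m)$ has radius at most $(\sqrt m+\sqrt p)/\sqrt{m-p}$.

(b) Suppose $r:=\lfloor N/p\rfloor\ge2$, and put
$$\mu:=\big(1-m^{-2/(r-1)}\big)^{1/2},\qquad n:=\left\lceil\frac{\log(2m)}{\log(1/\mu)}\right\rceil.$$
There are unit vectors $a_1,\dots,a_m\in\mathbb R^r$ with $|\langle a_j,a_l\rangle|\le\mu$ for $j\ne l$. For any such vectors, let $[S_j]_{\rm le}$ be $-a_j\otimes I_p$ padded with zero rows. Then $(S_1,\dots,S_m)$ has radius at most $9n^2\sqrt{m/(m-p)}$.

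*Proof.* (a) The matrices $K_j:=[S_j]_{\rm le}^{\mathsf T}U$ are disjoint row blocks of $U$. Hence some $j$ has $\|K_j\|_F^2\le p/m$, and Lemma 2.6(b) applies.

(b) Let $a$ be a uniformly distributed unit vector. The variable $1-\langle a,a_j\rangle^2$ has density proportional to $y^{(r-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Rescaling $y$ gives
$$\mathbb P(|\langle a,a_j\rangle|>\mu)\le(1-\mu^2)^{(r-1)/2}=1/m.$$
The vectors can therefore be chosen one after another.

Fix $U$. Its first $rp$ rows form a contraction $T_1:\mathbb R^p\to\mathbb R^r\otimes\mathbb R^p$. Define contractions $T_{l+1}:=(I_r\otimes T_l)T_1$. Since
$$T_{l+1}v-a_j^{\otimes(l+1)}\otimes v=(I_r\otimes T_l)(T_1v-a_j\otimes v)+a_j\otimes(T_lv-a_j^{\otimes l}\otimes v),$$
induction gives
$$|T_nv-a_j^{\otimes n}\otimes v|\le n\,|(U+[S_j]_{\rm le})v|.\tag{4}$$

Let $\sigma_{j1}\le\sigma_{j2}$ be the two smallest singular values of $U+[S_j]_{\rm le}$, with orthonormal right singular vectors $v_{j1},v_{j2}$. Put $J:=\{j\mid\sigma_{j2}<1/(2n)\}$, which is empty if $p=1$. Let $Y$ have the columns $a_j^{\otimes n}\otimes v_{j1}$ for all $j$, and $a_j^{\otimes n}\otimes v_{j2}$ for $j\in J$.

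Because $m\mu^n\le1/2$, we have $|\sum_ja_j^{\otimes n}\otimes x_j|^2\ge\frac12\sum_j|x_j|^2$ for all $x_j\in\mathbb R^p$. Thus $Y^{\mathsf T}Y\succeq I/2$. Since $T_n$ has rank at most $p$, the Eckart–Young theorem and (4) yield
$$\frac{m+|J|-p}2\le n^2\Big(\sum_j\sigma_{j1}^2+\sum_{j\in J}\sigma_{j2}^2\Big)\le\frac{|J|}2+n^2\sum_{j\notin J}\sigma_{j1}^2.$$
Hence some $j\notin J$ has $\sigma_{j1}^2\ge(m-p)/(2mn^2)$. For this $j$, Lemma 2.6(c) gives
$$\nu_{S_j}(U)\le\frac{2+4n}{\sigma_{j1}}\le9n^2\sqrt{\frac m{m-p}}.\qquad∎$$

**Remark 2.8** (Computational complexities). In (a), a suitable center point for $U$ is found in $O(Np)$ flops by choosing the row block of least Frobenius norm. In (b), one may take $S_j=\operatorname{diag}(-R_j\otimes I_p,I)$, where $R_j$ is a reflection with $R_je_1=a_j$. In both cases, multiplying an $N\times p$ matrix by $S_j$ costs $O(Np)$ flops. Thus $\Phi_{S_j}^{-1}=S_j\Phi_I^{-1}$ has the same leading cost $2Np^2$ as the transforms in [1, Section 2.2].

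## 3. Optimization over the Stiefel manifold with a finite atlas

A single transform gives $\min f=\inf f\circ\Phi_S^{-1}$ [1, Lemma 2.6]. Attainment in a fixed ball was shown in [1, Theorem 3.2] for right orthogonally invariant $f$. A finite atlas gives attainment for every continuous $f$.

**Proposition 3.1** (Exact reformulation). For $S_1,\dots,S_m\in\mathrm O(N)$ and $s>0$, the following are equivalent.

(a) The radius of $(S_1,\dots,S_m)$ is at most $s$.

(b) Every continuous $f$ satisfies
$$\min_{U\in\mathrm{St}(p,N)}f(U)=\min_{1\le j\le m}\ \min_{V\in Q_{N,p},\ \|V\|_2\le s}f\circ\Phi_{S_j}^{-1}(V).\tag{5}$$

*Proof.* Under (a), the images of the $m$ compact balls cover $\mathrm{St}(p,N)$, which gives (5). Conversely, (5) with $f(U)=\|U-U^\star\|_F^2$ shows that any given $U^\star\in\mathrm{St}(p,N)$ lies in one of these images. ∎

Theorems 2.2 and 2.3 therefore give both upper and lower bounds on the size of such a reformulation.

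**Remark 3.2** (Singular-point issue). Under Proposition 3.1(a), every local minimizer of $f$ is represented by a local minimizer of some $f\circ\Phi_{S_j}^{-1}$ with $\|V\|_2\le s$. For differentiable $f$, the same holds for stationary points [1, Lemmas 3.1 and 3.4]. On these balls, the mobility defined in [1, Proposition 3.7] is at least $2/\sqrt{1+s^2}$. For $N\ge2p$, Theorem 2.2(d) makes this an absolute constant, using $O(p)$ center points chosen independently of $f$.

## 4. Conclusion

We strengthened the dense Cayley parametrization of [1] to a bounded parametrization of the whole Stiefel manifold by finitely many transforms. We obtained matching orders for the optimal radius, and its exact limit when $p/N\to\alpha<1$, $m/p\to\infty$ and $\log m=o(Np)$. Outside the two ranges in Theorem 2.2(c), our bounds need not match. In particular, for $N<2p$ the least number of transforms that cover the manifold remains undetermined. It lies between $p+2$ and $O((Np/d)\log(2N/d))$.

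## Appendix A. Basic facts from topology and random matrix theory

**Fact A.1** (Cohomology [10,11]). The ring $H^*(\mathrm{St}(p,N);\mathbb F_2)$ has classes $x_j$ of degree $j$, for $d\le j<N$, whose product is nonzero. They satisfy $x_j^2=x_{2j}$ when $2j<N$. If a connected manifold is covered by $m$ contractible open sets, then every product of $m$ classes of positive degree vanishes.

**Fact A.2** (Classical distributions).

(a) [12] For Haar distributed $Q\in\mathrm{SO}(N)$, the matrix $\varphi_I(Q)$ has density proportional to $\det(I+\cdot)^{-(N-1)}$.

(b) [12] Write $p=2n+\delta$ with $\delta\in\{0,1\}$. Lebesgue measure on real skew-symmetric $p\times p$ matrices induces a measure proportional to $\prod_{j<l}(s_j^2-s_l^2)^2\prod_js_j^{2\delta}\,ds$ on the eigenvalue pairs $\pm\mathrm is_j$.

(c) [13] A $d\times d$ Wishart matrix $W$ with $2d-1$ degrees of freedom has density proportional to $\det(W)^{(d-2)/2}e^{-\operatorname{Tr}W/2}$. For fixed $y\ne0$, the ratio $|y|^2/(y^{\mathsf T}W^{-1}y)$ has law $\chi_d^2$.

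(d) [14] A standard Gaussian $a\times b$ matrix $G$ satisfies $\mathbb E\|G\|_2\le\sqrt a+\sqrt b$. For $a\ge b$, its singular values lie in $[\sqrt a-\sqrt b-u,\sqrt a+\sqrt b+u]$ with probability at least $1-2e^{-cu^2}$. For a standard Gaussian vector $g$, a fixed matrix $X$ and $k\ge1$,
$$(\mathbb E|Xg|^k)^{1/k}\le\|X\|_F+C\sqrt k\,\|X\|_2.$$

(e) [15] If $U$ is uniform on $\mathrm{St}(p,N)$ and $F$ is $L$-Lipschitz for the Frobenius norm, then
$$\mathbb P(|F(U)-\mathbb EF(U)|\ge u)\le2e^{-cNu^2/L^2}.$$

**Fact A.3** (Free probability). *Strong convergence* means convergence of the normalized trace and of the norm of every $*$-polynomial, to limits in a $C^*$-algebra with faithful trace.

(a) [16] A Haar orthogonal matrix converges in $*$-distribution to a Haar unitary. It is asymptotically free from bounded deterministic matrices having a limiting distribution.

(b) [17] A normalized GOE matrix and a strongly convergent family of deterministic matrices converge strongly together, almost surely.

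(c) [18, Lectures 14–15; 19; 20] Put $\mathcal R(w):=(\sqrt{1+4w^2}-1)/(2w)$. Let $u$ be a Haar unitary free from a projection $P$ of trace $\alpha\in(0,1)$. In the compressed algebra with normalized trace, $k:=PuP$ is $R$-diagonal and has spectral radius $\sqrt\alpha$. The symmetrized law of $|k|$ has $R$-transform $\mathcal R(\alpha w)$. For $|\zeta|=t$, the symmetrized law of $|k+\zeta|$ is the free convolution of this law with $(\delta_t+\delta_{-t})/2$. Its $R$-transform is therefore $\mathcal R(\alpha w)+t\mathcal R(tw)$.

## Appendix B. Proof of Lemma 2.6

Since $(U+S_{\rm le})^{\mathsf T}(U+S_{\rm le})=2I+K+K^{\mathsf T}$, we have $Kv=-v$ if and only if $(U+S_{\rm le})v=0$. If such a unit vector exists, then $\nu=\infty$, $\sigma_1=0$, $\|K\|_F\ge1$ and $|(sI+(s+\mathrm i)K)v|=1$. All four assertions hold in this case.

Otherwise, let $V:=\Phi_S(U)$. Formula (1) gives $B^{\mathsf T}B=(I+K)^{-\mathsf T}(I-K^{\mathsf T}K)(I+K)^{-1}$, and hence
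$$H:=I+B^{\mathsf T}B,\qquad M:=H+A=2(I+K)^{-1}.\tag{6}$$

(a) The Hermitian matrix $\mathrm iV$ has symmetric spectrum, so $\nu<s$ is equivalent to $sI-\mathrm iV\succ0$. By a Schur complement, this is equivalent to $s^2I-\mathrm isA-B^{\mathsf T}B\succ0$. Congruence by $I+K$ turns the last matrix into
$$\begin{aligned}\Gamma(K)&:=s^2(I+K)^{\mathsf T}(I+K)+\mathrm is(K-K^{\mathsf T})+K^{\mathsf T}K-I\\&=(sI+(s+\mathrm i)K)^*(sI+(s+\mathrm i)K)-I.\end{aligned}$$

(b) It suffices to prove $\Gamma(K)\succ0$ when $\|K\|_F<\kappa<1$ and $s^2=(1+\kappa)/(1-\kappa)$.

First let $K$ be any real $2\times2$ matrix with $\|K\|_F<\kappa$. Expanding the identity $\det(X^*X-I)=|\det X|^2-\|X\|_F^2+1$ gives
$$\frac{\det\Gamma(K)}{1+s^2}=s^2(\det K+\operatorname{Tr}K+\kappa)^2+(\det K)^2+\kappa^2-\|K\|_F^2>0.$$
The same inequality holds for $\lambda K$ with $0\le\lambda\le1$. Since $\Gamma(0)=(s^2-1)I\succ0$, it follows that $\Gamma(K)\succ0$.

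For $p\ge2$, every nonzero $z\in\mathbb C^p$ lies in the complexification of a real plane. The compression $K'$ of $K$ to this plane has $\|K'\|_F<\kappa$, so
$$|(sI+(s+\mathrm i)K)z|\ge|(sI+(s+\mathrm i)K')z|>|z|.$$
For $p=1$, apply the $2\times2$ case to $\operatorname{diag}(K,0)$.

(c) The first inequality follows from (2) and $\|I+V\|_2^2=1+\nu^2$.

For the second, (6) gives $2I+K+K^{\mathsf T}=4M^{-\mathsf T}HM^{-1}$. Hence
$$\Theta:=4(2I+K+K^{\mathsf T})^{-1}=H+AH^{-1}A^{\mathsf T}.$$
The two largest eigenvalues of $\Theta$ are $4/\sigma_1^2$ and $4/\sigma_2^2$. As $\Theta\succeq H$, we get $\|B\|_2\le2/\sigma_1$. If $p=1$, then $A=0$ and we are done.

Otherwise, note that $\Theta+2\mathrm iA=(H+\mathrm iA)H^{-1}(H+\mathrm iA)\succeq0$. Choose real orthonormal $x,y$ with $x^{\mathsf T}Ay=\|A\|_2$. Compressing to their span and taking determinants gives
$$4\|A\|_2^2\le\det\big([x\ y]^{\mathsf T}\Theta[x\ y]\big)\le\frac{16}{\sigma_1^2\sigma_2^2}.$$
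Now use $\nu\le\|A\|_2+\|B\|_2$.

(d) The matrices $H$ and $A$ are the symmetric and skew-symmetric parts of $M$. Since $\|B\|_2\le1+\|B\|_2^2=\|H\|_2$, we get $\nu\le2\|M\|_2$. ∎

## Appendix C. Cayley parameter of a uniformly distributed point

In this appendix, $U$ is uniform on $\mathrm{St}(p,N)$ and $V:=\Phi_I(U)$. We use (1) and (6), and put $Z:=H^{-1/2}AH^{-1/2}$. Since $H\succeq I$,
$$\|Z\|_2\le\|A\|_2\le\|V\|_2.\tag{7}$$

**Lemma C.1** (Distribution of the parameter).

(a) $V$ has density proportional to $\det(I+V)^{-(N-1)}$.

(b) $B$ and $Z$ are independent. The matrix $Z$ has density proportional to $\det(I+Z)^{-(N-1)}$. The matrix $B$ has the law of $W^{-1/2}G$, where $W$ is as in Fact A.2(c) and $G$ is an independent standard Gaussian $d\times p$ matrix.

(c) For $p\ge2$, the entry $Z_{12}$ has density proportional to $(1+z^2)^{-(d+1)}$.

*Proof.* (a) Write $U=QI_{N\times p}$ with $Q$ Haar distributed on $\mathrm{SO}(N)$, and let
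$$\varphi_I(Q)=\begin{bmatrix}A_0&-B_0^{\mathsf T}\\B_0&D\end{bmatrix}.$$
By [1, Lemma D.1], $B=(I+D)^{-1}B_0$ and $A=A_0-B^{\mathsf T}DB$. Schur complements give
$$\det(I+\varphi_I(Q))=\det(I+D)\det M,\qquad\det M=\det(I+V).$$
For fixed $D$, the Jacobian of $(A_0,B_0)\mapsto(A,B)$ depends only on $D$. Apply Fact A.2(a) and integrate out $D$.

(b) We have $\det M=\det H\,\det(I+Z)$, and the map $Z\mapsto H^{1/2}ZH^{1/2}$ has Jacobian $(\det H)^{(p-1)/2}$. The joint density of $(B,Z)$ is therefore proportional to
$$\det(I+BB^{\mathsf T})^{-(p+2d-1)/2}\det(I+Z)^{-(N-1)}.$$
The density of $W^{-1/2}G$ at $B$ is proportional to
$$\int_{W\succ0}\det(W)^{(p+d-2)/2}e^{-\operatorname{Tr}(W(I+BB^{\mathsf T}))/2}\,dW,$$
which is a constant multiple of the first factor.

(c) Let $Z'$ be the leading principal block of $Z$ of size $p-1$, and let $z$ be the rest of the last column. Then
$$\det(I+Z)=\det(I+Z')\big(1+|(I+Z')^{-1}z|^2\big).$$
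Integrating out $z$ shows that $Z'$ has density proportional to $\det(I+Z')^{-(N-2)}$. Repeat until the block has size two. ∎

**Lemma C.2** (Small values of $Z$). Let $p\ge2$, $s>0$ and $\tau:=1/(1+s^2)$. Then
$$(1-\tau)^{p(p-1)/4}\le\mathbb P(\|Z\|_2\le s)\le(1-\tau)^{p(p-1)/4}e^{dN\sqrt\tau},\tag{8}$$
$$\mathbb E\big[\|Z\|_F^2\ \big|\ \|Z\|_2\le s\big]\le N/\sqrt\tau.\tag{9}$$

*Proof.* Use the notation of Fact A.2(b), and put $x_j:=1/(1+s_j^2)$. These $n$ variables have density proportional to
$$w(x):=\prod_{j<l}(x_j-x_l)^2\prod_jx_j^a(1-x_j)^b,\qquad a:=d-\tfrac12,\quad b:=\delta-\tfrac12.$$
The event $\|Z\|_2\le s$ is $x\in[\tau,1]^n$. Let $\mathbb E_\tau$ denote expectation conditioned on it.

Put $\xi(x):=(x-\tau)(1-x)/x$. Its divided difference at $x,y$ is $-1+\tau/(xy)$. Since $\xi$ vanishes at both endpoints and $b>-1$, the integral of $\sum_j\partial_j(\xi(x_j)w)$ over $[\tau,1]^n$ is zero. This gives
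$$\tau\,\mathbb E_\tau\Big(\sum_j\frac1{x_j}\Big)^2=n^2-a\,\mathbb E_\tau\sum_j\frac{\xi(x_j)}{x_j}+b\,\mathbb E_\tau\sum_j\Big(1-\frac\tau{x_j}\Big)\le n^2+\frac n2\le\frac{N^2}4.$$
Consequently,
$$\mathbb E_\tau\sum_j\frac1{x_j}\le\frac N{2\sqrt\tau}.\tag{10}$$
This proves (9), because $\|Z\|_F^2\le2\sum_j1/x_j$.

Next substitute $x_j=\tau+(1-\tau)y_j$. Since $n(n+b)=p(p-1)/4$, we obtain
$$\mathbb P(\|Z\|_2\le s)=(1-\tau)^{p(p-1)/4}\,\frac{\mathcal I(\tau)}{\mathcal I(0)},$$
where
$$\mathcal I(\tau):=\int_{[0,1]^n}\prod_{j<l}(y_j-y_l)^2\prod_j(\tau+(1-\tau)y_j)^a(1-y_j)^b\,dy.$$
By (10),
$$0\le(\log\mathcal I)'(\tau)=a\,\mathbb E_\tau\sum_j\frac{1-y_j}{x_j}\le\frac{dN}{2\sqrt\tau}.$$
Integration from $0$ to $\tau$ proves (8). ∎

**Lemma C.3** (Norm of $M$). There is an absolute constant $C_1\ge1$ with the following properties.

(a) $\mathbb P(\|M\|_2>C_1N/d)\le e^{-d/4}$.

(b) If $p\ge\max\{2,N/2\}$ and $d\le t\le N$, then $\mathbb P(\|M\|_2\le C_1N/t)\ge e^{-C_1t^2}$.

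*Proof.* Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^p$, independent of $U$. For $k\ge1/4$, put $\gamma_k:=\mathbb E|g_1|^k$. Stirling's formula gives $(ck)^k\le\gamma_k^2\le(Ck)^k$. Every fixed $p\times p$ matrix $X$ satisfies
$$\mathbb E|g^{\mathsf T}Xh|^k=\gamma_k\,\mathbb E|Xh|^k\ge\gamma_k^2\|X\|_2^k.\tag{11}$$

The law of $Z$ is invariant under orthogonal conjugation. Hence, for fixed $x,y$, the variable $x^{\mathsf T}Zy$ has the law of $|x\wedge y|\,Z_{12}$, where $|x\wedge y|\le|x||y|$ is the area spanned by $x,y$. For $p=1$, we set $Z_{12}:=0$.

Take $x=H^{1/2}g$ and $y=H^{1/2}h$. The Cauchy–Schwarz inequality gives $\mathbb E(|x||y|)^k\le\mathbb E(g^{\mathsf T}Hg)^k$. Applying (11) to $H$ and to $A$, we obtain
$$\mathbb E\|M\|_2^k\le(C/k)^k\;\mathbb E(g^{\mathsf T}Hg)^k\,\big(1+\mathbb E|Z_{12}|^k\big).\tag{12}$$
This remains valid after conditioning on an event for $B$ and a conjugation-invariant event for $Z$.

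(a) Take $k=d/4$. By Lemma C.1(b) and Fact A.2(c), $g^{\mathsf T}Hg=|g|^2+|Bg|^2$ has the law of $|g|^2/\beta$, where $\beta\sim\mathrm{Beta}(d/2,d/2)$ is independent of $g$. We have
$$\mathbb E|g|^{2k}\le(CN)^k,\qquad\mathbb E\beta^{-k}=\frac{\Gamma(d/4)\Gamma(d)}{\Gamma(d/2)\Gamma(3d/4)}\le C^k.$$
Lemma C.1(c) gives
$$\mathbb E|Z_{12}|^k\le\frac{\int(1+z^2)^{-1-7d/8}\,dz}{\int(1+z^2)^{-1-d}\,dz}\le C.$$
Thus $\mathbb E\|M\|_2^k\le(CN/d)^k$, and Markov's inequality proves (a).

(b) Put $s:=N/t\ge1$, and consider the independent events
$$\mathcal B:=\{\|B\|_2^2\le8s\},\qquad\mathcal Z:=\{\|Z\|_2\le s,\ \|Z\|_F^2\le3Ns\}.$$
Lemma C.2 and Markov's inequality give $\mathbb P(\mathcal Z)\ge\frac12e^{-t^2/4}$.

For $d\ge2$, shifting $W$ by $tI$ in its density gives $\mathbb P(W\succeq tI)\ge e^{-dt/2}$. For $d=1$, we have $\mathbb P(\chi_1^2\ge t)\ge e^{-Ct}$, since $t\ge1$. Fact A.2(d) gives $\mathbb P(\|G\|_2^2\le8N)\ge1/2$. Hence $\mathbb P(\mathcal B)\ge e^{-Ct^2}$.

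Now condition on $\mathcal B\cap\mathcal Z$ and take $k=t$. Since $B$ has rank at most $d$,
$$\mathbb E(g^{\mathsf T}Hg)^t\le\big(C(p+t+s(d+t))\big)^t\le(CN)^t.$$
Also, $\mathbb E|g\wedge h|=\mathbb E\chi_p\,\mathbb E\chi_{p-1}=p-1\ge N/4$. Jensen's inequality, the equality in (11) and Fact A.2(d) give
$$(N/4)^t\,\mathbb E|Z_{12}|^t\le\mathbb E|g^{\mathsf T}Zh|^t\le\big(C(\sqrt{tNs}+ts)\big)^t\le(CN)^t.$$
So (12) yields $\mathbb E\|M\|_2^t\le(CN/t)^t$ under the conditional law. With conditional probability at least $1/2$, we therefore have $\|M\|_2\le2CN/t$. Multiplying by $\mathbb P(\mathcal B)\mathbb P(\mathcal Z)$ proves (b). ∎

**Lemma C.4** (Covering and probability).

(a) If $\rho_{N,p}(m)<s$, then $m\,\mathbb P(\|V\|_2<s)\ge1$.

(b) Let $F$ be a real function of $p\times p$ matrices that is $1$-Lipschitz for the spectral norm, and let $0<\varepsilon\le1$. Suppose that
$$\mathbb P(F(K)<\gamma+\varepsilon)\le e^{-\lambda},\qquad m\lambda>Np\log(3/\varepsilon).$$
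Then some $S_1,\dots,S_m$ satisfy $\max_jF([S_j]_{\rm le}^{\mathsf T}U')\ge\gamma$ for all $U'\in\mathrm{St}(p,N)$.

(c) If $L\ge1$, $\mathbb P(\|M\|_2>L)\le e^{-\lambda}$ and $m\lambda>Np\log(3L)$, then $\rho_{N,p}(m)\le4L$.

*Proof.* (a) Use $\nu_S(U)=\nu_I(S^{\mathsf T}U)$ and a union bound.

(b) Volume comparison gives an $\varepsilon$-net of $\mathrm{St}(p,N)$ in the spectral norm with at most $(3/\varepsilon)^{Np}$ points. Choose the $S_j$ independently from Haar measure. At a fixed net point, all $m$ values of $F$ are below $\gamma+\varepsilon$ with probability at most $e^{-m\lambda}$. With positive probability, this happens at no net point. The Lipschitz property completes the proof.

(c) Apply (b) with $F(K)=\sigma_{\min}(I+K)=2/\|M\|_2$ and $\gamma=\varepsilon=1/L$. Then use Lemma 2.6(d). ∎

## Appendix D. Proof of Theorem 2.2

**(I) Proof of (a).** Fix $S_1,\dots,S_m$ and put $X_j:=-[S_j]_{\rm le}$. We use the following *extension step*.

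Let $T:F\to\mathbb R^N$ be a linear isometry on a subspace $F\subset\mathbb R^p$ with $\dim F<p$. The conditions
$$\langle v,x\rangle=\langle X_jv,Tx\rangle\qquad(x\in F)$$
are fewer than $p$ homogeneous linear equations in $v$, so they have a unit solution $v_j$. Then $|Tx+\lambda X_jv_j|=|x+\lambda v_j|$ for all $x\in F$ and $\lambda\in\mathbb R$. Hence $T$ extends to an isometry of $F+\mathbb Rv_j$ sending $v_j$ to $X_jv_j$.

If $m\le p$, start with $F=\{0\}$ and perform this step for every $j$. Extend the result to some $U\in\mathrm{St}(p,N)$. This $U$ lies in every $E_{N,p}(S_j)$, so $\rho_{N,p}(m)=\infty$.

If $N\ge2p$, Proposition 2.7(b) gives $\rho_{N,p}(p+1)<\infty$. If $N<2p$, then $2d<N$. Replacing $x_{2d}$ by $x_d^2$ in Fact A.1 gives a nonzero product of $p+1$ classes. The domains of the transforms are contractible by Fact 1.2, so $p+1$ of them cannot cover the manifold.

**(II) Proof of (b).** The upper bound is Proposition 2.7(a). For the lower bound, split $\{1,\dots,m-1\}$ into $m-p$ groups, each of size at least
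$$b:=\left\lfloor\frac{m-1}{m-p}\right\rfloor=1+\left\lfloor\frac{p-1}{m-p}\right\rfloor.$$
Start with $F=\{0\}$. We process the groups in turn, so that a group of size $q$ increases $\dim F$ by at most $q-1$. These increments total at most $(m-1)-(m-p)=p-1$. Thus the domain has dimension below $p$ before every extension step.

Perform the extension step for each index in the current group, obtaining an isometry $T'$ on $F'\supset F$. If $\dim F'<\dim F+q$, replace $(F,T)$ by $(F',T')$.

Otherwise, the projections of the $q$ vectors $v_j$ onto $F'\cap F^\perp$ form a basis of that space. They have length at most one, so the dual basis vectors $u_j$ have length at least one. Averaging over signs gives $\epsilon_j\in\{\pm1\}$ with $|\sum_j\epsilon_ju_j|^2\ge q$. Let $z$ be the normalization of this sum. Then $|\langle z,v_j\rangle|\le1/\sqrt b$ throughout the group.

Replace $F$ by $F'\cap z^\perp$, which contains the old $F$, and replace $T$ by the restriction of $T'$. Every $U\in\mathrm{St}(p,N)$ extending the new $T$ satisfies
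$$|(U-X_j)v_j|=|\langle z,v_j\rangle|\,|Uz-T'z|\le2/\sqrt b$$
for all $j$ in the group.

After the last group, perform one more extension step for $j=m$, and extend the result to $U\in\mathrm{St}(p,N)$. Then $\sigma_{\min}(U+[S_j]_{\rm le})\le2/\sqrt b$ for every $j$. By Lemma 2.6(c), $\nu_{S_j}(U)^2\ge b-1$ for every $j$.

**(III) Proof of the lower bound in (c).** Write $\rho:=\rho_{N,p}(m)$.

Every $V\in Q_{N,p}$ has rank at most $2p$ and satisfies $\det(I+V)\ge1$. If $\|V\|_2\le1$, then also $\det(I+V)\le2^p$. Since $\dim Q_{N,p}\ge Np/2$, Lemma C.1(a) gives, for $s\le1$,
$$\mathbb P(\|V\|_2<s)\le\frac{\mathbb P(\|V\|_2<s)}{\mathbb P(\|V\|_2<1)}\le2^{p(N-1)}s^{Np/2}\le(4s)^{Np/2}.$$
Lemma C.4(a) and $m\le e^{Np}$ now imply
$$\rho\ge1/(4e^2).\tag{13}$$

If $m\ge2p$, then (13) bounds the first term of $\Lambda$ by $C\rho$. If $m<2p$, part (b) gives $\rho\ge\frac12\sqrt{m/(m-p)}$.

If $d\ge N/2$, then (13) also bounds the second term of $\Lambda$ by $C\rho$. Otherwise $p\ge\max\{2,N/2\}$, so $p(p-1)/4\ge N^2/32$. For $s>\rho$, put $w:=N/\sqrt{1+s^2}$. Lemma C.4(a), (7) and (8) give
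$$w^2/32\le dw+\log m.$$
Hence $w\le32(d+\sqrt{\log m})$. Letting $s\downarrow\rho$ and using (13), we obtain $\rho\ge cN/(d+\sqrt{\log m})$.

**(IV) Proof of (d) and of the upper bounds in (c).** Choose an absolute constant $C_0\ge2$ such that
$$m_0:=C_0\frac{Np}d\log\frac{2N}d\qquad\text{satisfies}\qquad\frac{m_0d}4>Np\log\frac{3C_1N}d.$$
Lemmas C.3(a) and C.4(c) give $\rho\le4C_1N/d$ for $m\ge m_0$. This proves (d).

Now let $m_0\le m\le e^{Np}$, and put $t:=\sqrt{\log(m/m_0)/(C_1+1)}\le N$. Suppose first that $t\ge d$ and $p\ge\max\{2,N/2\}$. By Lemma C.3(b), we have $\mathbb P(\|M\|_2>C_1N/t)\le e^{-\lambda}$ with $\lambda:=e^{-C_1t^2}$. Moreover,
$$m\lambda=m_0e^{t^2}\ge m_0d>Np\log(3C_1N/t).$$
Lemma C.4(c) gives $\rho\le4C_1N/t$. In all other cases $t\le2d$, and (d) applies. Therefore
$$\rho\le\frac{CN}{d+\sqrt{\log(m/m_0)}}.\tag{14}$$

Put $x:=N/d$ and suppose $m\ge2C_0px^2$. Then $m/m_0\ge2x/\log(2x)\ge\sqrt x$, while $m_0\le2C_0x^3d$. Hence $\log m\le7\log(m/m_0)+Cd^2$, and (14) gives $\rho\le C\Lambda$.

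Finally, suppose $N\ge\max\{2p,p^{1+\epsilon}\}$. Apply Proposition 2.7(b) with $\min\{m,2p\}$ center points. Then
$$\mu^2\le\min\left\{1-\frac1{4p^2},\ \frac{2\log(2p)}{r-1}\right\},\qquad r\ge\lfloor p^\epsilon\rfloor.$$
For large $p$, the second bound gives $\mu^2\le p^{-\epsilon/2}$, and hence $n\le C_\epsilon$. The first bound gives $n\le C_\epsilon$ for the finitely many remaining $p$. Thus $\rho\le C_\epsilon\sqrt{m/(m-p)}$. ∎

## Appendix E. Proof of Theorem 2.3

Fix $s>0$, and put $\zeta:=s/(s+\mathrm i)$ and $t:=|\zeta|=s/\sqrt{1+s^2}$. Lemma 2.6(a) states that
$$\nu_S(U)<s\iff\sigma_{\min}(K+\zeta I)>t/s.\tag{15}$$
From now on, $K$ is the upper $p\times p$ block of a uniform $U\in\mathrm{St}(p,N)$.

**Lemma E.1** (Lower edge of the singular values). The empirical distribution of the singular values of $K+\zeta I$ converges in probability to a compactly supported law. The least singular value converges in probability to the minimum $\eta$ of its support. Moreover, $\eta>t/s$ if $s>\rho_*(\alpha)$, and $\eta<t/s$ if $s<\rho_*(\alpha)$.

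*Proof.* Write $U=G(G^{\mathsf T}G)^{-1/2}$ with $G$ Gaussian. If $\alpha=0$, Fact A.2(d) gives $\|K\|_2\to0$ in probability. Then $\eta=t$, and the claims follow from $\rho_*(0)=1$. Assume now that $\alpha>0$.

**(I) Convergence.** Realize $G$ as the upper right $N\times p$ block of a normalized GOE matrix of size $N+p$. Split the coordinates into blocks of sizes $p,d,p$. The three block projections, together with the partial isometry identifying the first and last blocks, generate a copy of $M_2(\mathbb C)\oplus\mathbb C$. The normalized traces of the projections have positive limits, so this deterministic family converges strongly.

The upper block of $G$ and the matrix $G^{\mathsf T}G$, both placed in the last diagonal block, are polynomials in this family and the GOE matrix. Since $\alpha<1$, the spectrum of $G^{\mathsf T}G$ eventually stays in a compact subset of $(0,\infty)$. Fact A.3(b) and polynomial approximation of $x^{-1/2}$ show that $K$ converges strongly. By Fact A.3(a), its limit has the $*$-distribution of $k$ in Fact A.3(c). This proves both convergence statements, with the law of $|k+\zeta|$ as the limit.

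**(II) Formula for $\eta$.** Define the odd real-analytic function
$$h(w):=t\mathcal R(tw)-\mathcal R(\alpha w),\qquad h'(0)=t^2-\alpha.$$
We claim that
$$\eta=\max_{w>0}h(w)\quad\text{if }t^2>\alpha,\qquad\eta=0\quad\text{otherwise}.\tag{16}$$

Let $\lambda$ be the symmetrized law of $|k+\zeta|$, and let $\mathcal G(z):=\int(z-x)^{-1}d\lambda(x)$. Near infinity, Fact A.3(c) gives $z=1/\mathcal G+\mathcal R(\alpha\mathcal G)+t\mathcal R(t\mathcal G)$. Therefore
$$\prod_{\epsilon_1,\epsilon_2=\pm1}\left(2z\mathcal G-1+\frac1\alpha-\frac{\epsilon_1}\alpha\sqrt{1+4\alpha^2\mathcal G^2}-\epsilon_2\sqrt{1+4t^2\mathcal G^2}\right)=0.$$
The product is a polynomial in $z$ and $\mathcal G$. The identity thus holds on the connected set $\mathbb C\setminus\operatorname{supp}\lambda$.

Suppose $\eta>0$. Then $\mathcal G$ is analytic near zero, with $\mathcal G(0)=0$ and $\mathcal G'(0)<0$. At $z=0$, only the factor with $(\epsilon_1,\epsilon_2)=(1,-1)$ vanishes. That factor must vanish identically near zero, which gives
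$$z=h(-\mathcal G(z)).\tag{17}$$
Differentiating at zero shows that $t^2>\alpha$. By real analyticity, (17) holds on all of $(-\eta,\eta)$, so $\eta\le\sup_{w>0}h(w)$.

Conversely, suppose $t^2>\alpha$. Since $k$ has spectral radius $\sqrt\alpha$, the element $k+\zeta$ is invertible. Thus $\eta>0$, and (17) holds near zero. With $\psi(u):=1-(1+u)^{-1/2}$, we have
$$2w^2h'(w)=\psi(4t^2w^2)-\alpha^{-1}\psi(4\alpha^2w^2).$$
For $q:=(1+u)^{-1/2}$, the quantity $u\psi'(u)/\psi(u)=q(1+q)/2$ is strictly decreasing in $u$. Hence the ratio $\psi(4t^2w^2)/\psi(4\alpha^2w^2)$ decreases strictly from $t^2/\alpha^2>1/\alpha$ to $1<1/\alpha$. So $h$ has a unique maximizer $w_*$ on $(0,\infty)$, and $h'>0$ on $(-w_*,w_*)$.

The inverse of $h$ on this interval is real-analytic on $(-h(w_*),h(w_*))$. By (17), it agrees with $-\mathcal G$ near zero. It therefore continues $-\mathcal G$ analytically from the upper half-plane across $(-h(w_*),h(w_*))$, with real values there. By Stieltjes inversion, $\lambda$ has no mass in this interval. Thus $\eta\ge h(w_*)$, which proves (16).

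**(III) Comparison with $t/s$.** The function $\mathcal R$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$, with inverse $y\mapsto y/(1-y^2)$. For $w>0$, put
$$x:=\mathcal R(tw)\in(0,1),\qquad y:=t(x-1/s)\in(-1,1).$$
Then $w=x/(t(1-x^2))$ and $1-y^2=t^2(1-x^2+2x/s)$. Consequently, $h(w)-t/s=y-\mathcal R(\alpha w)$ has the same sign as
$$\frac{x-1/s}{1-x^2+2x/s}-\frac{\alpha x}{1-x^2}.$$
Clearing the positive denominators shows that this is the sign of
$$(1-\alpha)s-\left(\frac1x+\frac{2\alpha x}{1-x^2}\right).$$

If $s<\rho_*(\alpha)$, this sign is negative for every $w>0$, and (16) gives $\eta<t/s$. If $s>\rho_*(\alpha)$, it is positive for some $w>0$. In that case $s>1/(1-\alpha)$, so $t^2>1/(1+(1-\alpha)^2)>\alpha$. Hence (16) gives $\eta>t/s$. ∎

We return to the proof of Theorem 2.3.

(a) Let $s>\rho_*(\alpha)$. Put $F(K):=\sigma_{\min}(K+\zeta I)$ and $\varepsilon:=(\eta-t/s)/3\in(0,1]$. The function $F$ is $1$-Lipschitz and takes values in $[0,2]$, so $\mathbb EF(K)\to\eta$ by Lemma E.1. For large $N$, Fact A.2(e) gives
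$$\mathbb P(F(K)<t/s+2\varepsilon)\le e^{-c_{\alpha,s}N}.$$
Lemma C.4(b), with $\gamma=t/s+\varepsilon$, therefore applies once $m\ge C_{\alpha,s}\,p$. By (15), the resulting center points have radius at most $s$.

(b) Let $s<\rho_*(\alpha)$, and define
$$F(K):=\frac1p\sum_{j=1}^p\max\{t/s-\sigma_j(K+\zeta I),\,0\},$$
where the sum runs over all singular values. Since $\eta<t/s$, Lemma E.1 shows that $\mathbb EF(K)$ has a positive limit. By Mirsky's inequality, $F$ is $p^{-1/2}$-Lipschitz for the Frobenius norm. By (15), $F(K)=0$ whenever $\nu_I(U)<s$. For large $N$ and a suitable $c_{\alpha,s}>0$, Fact A.2(e) yields
$$\mathbb P(\nu_I(U)<s)\le e^{-2c_{\alpha,s}Np}.$$
Lemma C.4(a) now gives $\rho_{N,p}(m)\ge s$ for all $m\le e^{c_{\alpha,s}Np}$. ∎
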